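# Sharp Convergence Rates for Robust Option Prices as the Number of Marginals Grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast multi-marginal martingale optimal transport approaches the problem in which the marginals are prescribed at all times. We consider call surfaces that are smooth in the maturity, including those of Black–Scholes and Bachelier. Any martingale that fits a set of maturities of mesh $h$ can, after its clock has been moved by at most $3h$, be coupled to a martingale that fits the whole surface. Away from the starting point, the two paths are identical except with probability $O(h^2)$. Consequently, $n$ maturities determine the limiting robust price up to $O(n^{-2})$ for barrier options and up to $O(n^{-1})$ for Asian options. For lookback options, a graded choice of maturities gives $O(n^{-2})$. The first two rates are sharp, and without regularity no rate holds.

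## 1 Introduction

Call prices at one maturity determine the risk-neutral law of the underlying at that date [4]. Optimising the expected payoff of an exotic option over all martingales with these marginals gives model-independent price bounds. This approach goes back to Hobson [17], and it was cast as martingale optimal transport (MOT) by Beiglböck, Henry-Labordère and Penkner [2] and by Galichon, Henry-Labordère and Touzi [9].

Engström, Källblad and Karlsson [8] made such problems computable over a large number of dates, for a class of payoffs containing barrier, lookback and Asian options. In their last experiment they add marginal constraints, one at a time, to an Asian pricing problem. This raises the question of how many marginals are worth including: how far is the bound obtained from $n$ maturities from the bound obtained from the entire call surface?

A continuum of marginals increasing in convex order is known as a peacock [16, 19]. Guo, Tan and Touzi [14, Proposition 3.15] proved by compactness that the finite-marginal values converge to the full-marginal value for suitably upper semicontinuous payoffs. Källblad, Tan and Touzi [18] treated the corresponding limit for Skorokhod embeddings, and Henry-Labordère, Tan and Touzi [15] solved a particular full-marginal problem explicitly. These results give no rate for general payoffs.

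Stability [1, 24] and discretisation in the space variable [12, 13] have been studied for a fixed set of maturities. A time-discretisation rate of roughly square-root order has been announced for an entropic multi-period problem in [11]. The effect of extra maturities on variance options is examined empirically in [6]. For Asian options with few marginals, see [7, 22].

The difficulty is that a martingale coupling of two marginals need not be compatible with the marginals in between. A model calibrated at $n$ dates therefore cannot simply be filled in. It has to be modified, and the modification has to meet infinitely many constraints.

Our main result, Theorem 3.1, shows that a small change of clock does nearly all of this work. For the standard surfaces of Section 2.2, it leads to the following differences between the $n$-marginal and the full-marginal price.

| Payoff | Maturities | Difference | Matching lower bound |
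|---|---|---|---|
| Barrier type | $i/n$ | $O(n^{-2})$ | a gap option on the Bachelier surface, for any $n$ maturities |
| Asian type | $i/n$ | $O(n^{-1})$ | the at-the-money call, on every regular surface |
| Lookback type | $(i/n)^5$ | $O(n^{-2})$ | not claimed |

To our knowledge, these are the first sharp rates in the number of marginals. They require no knowledge of the optimal models.

The proof has two steps. We first execute the pieces of the given martingale at random times, chosen so that both its marginals and its expected local times match the surface to second order. We then take a small proportion of the paths out of the model and use them to absorb the remaining error exactly. For equidistant maturities, the weights in the first step are essentially those of classical quadratic spline smoothing. Correcting an approximate martingale coupling by means of a reserve of mass is also a known idea; see [20] for a two-marginal version. Here the reserve has to depend on time and position, and its size must not depend on the number of constraints.

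Section 2 sets up the problem and gives examples. Section 3 proves the coupling theorem, Section 4 derives the rates, and Section 5 contains the lower bounds. Three technical arguments are deferred to the Appendix.

### Notation and conventions

Paths are càdlàg functions on $[0,1]$ starting at $x_0$, and $\|\cdot\|$ is the uniform norm. Payoffs are Borel measurable. Unless a filtration is specified, a martingale is one in its own filtration. We write $\mathrm{Law}(\xi;A)$ for the measure $\mathbb P(\{\xi\in\cdot\}\cap A)$.

A *clock* is a continuous non-decreasing surjection $\theta:[0,1]\to[0,1]$. We write $\omega\sim_\varepsilon\omega'$ if, whenever $\omega_t\ne\omega'_t$, both paths stay in $[x_0-\varepsilon,x_0+\varepsilon]$ throughout $[0,t]$. This implies $\|\omega-\omega'\|\le2\varepsilon$.

Constants $C$, and those implied by $O(\cdot)$, may depend on the surface and the payoff. They never depend on the maturities or on the model.

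## 2 Problem formulation and background

### 2.1 Problem formulation for regular call surfaces

A *surface* is a family $(\mu_t)_{t\in[0,1]}$ of integrable laws, increasing in convex order, with $\mu_0=\delta_{x_0}$ and with potentials
$$U_t(x)=\int|y-x|\,\mu_t(dy)$$
that are continuous in $t$. Given maturities $\mathcal T=\{0=t_0<\dots<t_n=1\}$, we call $[t_{i-1},t_i]$ the $i$th *cell*. We denote its length by $h_i$ and its midpoint by $m_i$, and set $h=\max_ih_i$.

Let $\mathcal M_{\mathcal T}$ be the set of càdlàg martingales with $S_t\sim\mu_t$ for $t\in\mathcal T$. Let $\mathcal M_\infty$ be the set of those for which this holds for all $t$. We compare
$$V_{\mathcal T}(\Phi)=\sup_{S\in\mathcal M_{\mathcal T}}\mathbb E\,\Phi(S)\qquad\text{and}\qquad V_\infty(\Phi)=\sup_{S\in\mathcal M_\infty}\mathbb E\,\Phi(S).$$
Clearly $V_{\mathcal T}\ge V_\infty$. We write $V_n$ when $t_i=i/n$. Lower price bounds correspond to the payoff $-\Phi$.

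The surface is *regular with exponent* $\gamma>0$ if there are

- an open interval $J\ni x_0$ and a convex $\psi:J\to\mathbb R$ with $\psi(x)\ge(x-x_0)^2$,
- Borel functions $p,a:(0,1]\times J\to(0,\infty)$ that are $C^2$ in $t$, and
- constants $K,K_1,K_2,\dots$,

such that the following conditions hold.

**(A1)** For $t>0$, $\mu_t$ is concentrated on $J$ and has density $p(t,\cdot)$. For $x\in J$, $U_t(x)-U_0(x)=\int_0^ta(s,x)\,ds$.

**(A2)** $\int\psi^j\,d\mu_t\le K_jt^{\gamma j}$ for all $t>0$ and all integers $j\ge1$.

**(A3)** With $\mathcal D=t\partial_t$ and $R_t=1+\psi/t^\gamma$, both $q=p$ and $q=a$ satisfy
$$|\mathcal D\log q|\le KR_t,\qquad|\mathcal D^2\log q|\le KR_t^2 .$$
Moreover, $\mathcal D\log a\ge-K$.

Up to normalisation, $p$ and $a$ are the prices of infinitesimal butterfly and calendar spreads. We assume no smoothness in the strike.

### 2.2 Financial examples

**Example 2.1 (Bachelier).** For $\mu_t=N(0,t)$ we have $a=p$, $\mathcal D\log p=x^2/(2t)-1/2$ and $\mathcal D^2\log p=-x^2/(2t)$. The surface is regular with $\gamma=1$ and $\psi(x)=x^2$.

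**Example 2.2 (Implied volatility surfaces).** Consider a surface on $J=(0,\infty)$ with $x_0=1$ and smooth total implied variance $w(t,k)$, where $k=\log x$. With primes denoting derivatives in $k$, let
$$g_w=\Big(1-\frac{kw'}{2w}\Big)^2-\frac{w'^2}{4}\Big(\frac1w+\frac14\Big)+\frac{w''}{2}.$$
Positivity of $g_w$ expresses the absence of butterfly arbitrage [10]. Suppose that $g_w>0$ and that $\partial_tw$ is bounded above and away from zero. Suppose also that $\mathcal D^j\log g_w$ and $\mathcal D^j\log\partial_tw$ are bounded for $j=1,2$. Then the surface is regular with $\gamma=1$; see the Appendix. The Black–Scholes surface is the case $w=\sigma^2t$, $g_w=1$.

A payoff is *clock-invariant* if $\Phi(\omega\circ\theta)=\Phi(\omega)$ for every clock $\theta$.

**Example 2.3 (Barrier type).** We say that $\Phi$ is of *barrier type* if it is bounded, clock-invariant and lower semicontinuous for $\|\cdot\|$, and if for some $\varepsilon>0$
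$$\omega\sim_\varepsilon\omega'\ \text{ and }\ \omega_1=\omega_1'\quad\Longrightarrow\quad\Phi(\omega)=\Phi(\omega').$$
Let $f\ge0$ be bounded and continuous, and let $b_l<x_0<b_u$. The class contains the knock-in option $f(\omega_1)1_{\{\sup\omega>b_u\}}$ and the double knock-out option $f(\omega_1)1_{\{b_l<\inf\omega,\ \sup\omega<b_u\}}$. It also contains the gap option of Section 5.2.

**Example 2.4 (Lookback type).** These are the clock-invariant payoffs that are Lipschitz for $\|\cdot\|$. Calls and puts on the maximum, the range and the maximal drawdown are of this type.

**Example 2.5 (Asian type).** These are the payoffs
$$f\Big(\omega_1,\int_0^1w_1(t)\omega_t\,dt,\dots,\int_0^1w_d(t)\omega_t\,dt\Big)$$
with $f$ Lipschitz and with bounded weights $w_1,\dots,w_d$.

### 2.3 Potentials, embeddings and compactness

We use four standard facts.

**(F1)** Two finite measures of equal mass and mean are in convex order if and only if their potentials are ordered. In that case a martingale kernel takes the smaller to the larger [5, 23].

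**(F2)** If $S$ is a martingale, $s<t$ and $\mathbb E|S_s-z|=\mathbb E|S_t-z|$, then $S_t\le z$ almost surely on $\{S_s\le z\}$. This is the equality case of Jensen's inequality.

**(F3)** Every càdlàg martingale starting at $x_0$ has the law of $(B_{\tau_t})_{t\in[0,1]}$. Here $B$ is a Brownian motion in some filtration, $(\tau_t)$ is a non-decreasing right-continuous family of stopping times, and $B_{\cdot\wedge\tau_1}$ is uniformly integrable [21, Theorem 11].

**(F4)** Let $\mathbb D_N=2^{-N}\mathbb Z\cap[0,1]$ and $\mathbb D=\bigcup_N\mathbb D_N$. A sequence of martingales indexed by $\mathbb D_N$, with marginals $\mu_t$, has a subsequence converging in finite-dimensional distributions on $\mathbb D$. The limit extends to an element of $\mathcal M_\infty$ [3, Section 2]. In particular, $\mathcal M_\infty\ne\emptyset$.

## 3 Completion to a fully calibrated model

We call $S\in\mathcal M_{\mathcal T}$ *diffuse* if $S_t$ has a density for every $t\ge t_1$. Lemma 4.2 below shows that this restriction does not affect our prices.

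**Theorem 3.1.** *Let the surface be regular with exponent $\gamma$, and let $S\in\mathcal M_{\mathcal T}$ be diffuse. On an extension of the probability space there are a random clock $\theta$ with $\|\theta-\mathrm{id}\|\le3h$ and a model $Y\in\mathcal M_\infty$ such that, for all $t\in(0,1]$ and $\varepsilon>0$,*
$$\mathbb P\big(Y_s\ne S_{\theta(s)}\text{ for some }s\ge t\big)\le \frac{Ch^2}{t^2},\tag{1}$$
$$\mathbb P\big(Y\not\sim_\varepsilon S\circ\theta\big)\le \frac{Ch^2}{\varepsilon^{4/\gamma}(1+\varepsilon)^{2}}.\tag{2}$$
*Each $\theta(t)$ is a stopping time for the filtration of $S$, initially enlarged by an independent random variable.*

The following notion links the two steps of the proof. For $0<\delta\le1$ put
$$\eta_t(x)=\big(\delta R_t(x)/t\big)^2,$$
which is non-increasing in $t$. Let $Z$ be a $J$-valued càdlàg martingale starting at $x_0$, with marginals $\nu_t$ and potentials $U^Z_t$. We say that $Z$ is *$\delta$-close* to the surface if, for $0<s<t\le1$,

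**(C1)** $(1-\eta_t)\nu_t\le\mu_t$ and $(1-\eta_t)\mu_t\le\nu_t$;

**(C2)** $(1-\eta_s)(U^Z_t-U^Z_s)\le U_t-U_s$ on $J$;

**(C3)** $\int\psi^jd\nu_t\le K_j(2t)^{\gamma j}$ for all $j$, whenever $t\ge\delta$.

Conditions (C1) and (C2) are void where $\eta\ge1$, that is, at short times and far out in the tails.

### 3.1 Randomising the maturities

The next lemma provides the laws of the times at which the cells will be executed. Its proof is in the Appendix.

**Lemma 3.2.** *If $h\le1/20$, there are continuous probability densities $f_1,\dots,f_n$ on $[0,1]$, with distribution functions $F_1\ge\dots\ge F_n$, such that:*

(a) *if $f_i(t)>0$, then every point of the $i$th cell is within $2.8h$ of $t$;*

(b) $\sum_ih_if_i=1$ *on* $[0,1]$*;*

(c) *the function $e(t)=t-\sum_ih_im_if_i(t)$ vanishes on $[3h,1-3h]$ and takes values in $[0,3h]$ on $[1-3h,1]$.*

**Proposition 3.3.** *There are $M$ and $h_0>0$, depending only on the regular surface, with the following property. If $h\le h_0$ and $S\in\mathcal M_{\mathcal T}$ is diffuse, then there is a clock $\theta$ as in Theorem 3.1 for which $Z=S\circ\theta$ is $Mh$-close to the surface.*

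*Proof.* Let $\delta=Mh$, where $M\ge8$ will be fixed at the end. The implied constants below do not depend on $M$. We take $h_0\le\min\{1/20,\,1/(200K),\,1/M\}$.

*Step 1: expansion in the maturity.* Suppose that $\eta_t(x)<1$, and put $\rho=hR_t(x)/t$. Then $h\le\rho<1/M$ and $t>8h$. For $|t'-t|\le3h$ we have $t'\ge t/2$ and $R_{t'}\le2^\gamma R_t$. Condition (A3) first gives $q(t',x)\le Cq(t,x)$, and then
$$q(t',x)=q(t,x)+(t'-t)\,\partial_tq(t,x)+O(\rho^2)\,q(t,x),\qquad q\in\{p,a\}.\tag{3}$$
It also gives $h^2|\partial_tq(t,x)|\le K\rho^2q(t,x)$.

*Step 2: the schedule.* The error $e$ near the final date is of first order, and we compensate for it by slowing down there. Choose a continuous $\chi$ with $1_{[1-4h,1]}\le\chi\le1_{[1-5h,1]}$, and define $g$ by
$$g(0)=0,\qquad g'=1+4Kh\Big(\int_0^1\chi-\chi\Big).$$
This is a $C^1$ diffeomorphism of $[0,1]$ with $\|g-\mathrm{id}\|\le20Kh^2\le h/10$.

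Let $W$ be uniform on $(0,1)$ and independent of $S$, and put $\sigma_i=g^{-1}(F_i^{-1}(W))$. Then $\sigma_1\le\dots\le\sigma_n$, and $\sigma_i$ has the continuous density $\tilde f_i=g'\cdot(f_i\circ g)$ on $[0,1]$. Set $\sigma_0=-\infty$, $\sigma_{n+1}=\infty$ and $\ell_i=U_{t_i}-U_{t_{i-1}}$. For $(t,x)$ as in Step 1, define
$$\bar p(t,x)=\sum_i\mathbb P(\sigma_i\le t<\sigma_{i+1})\,p(t_i,x),\qquad\bar a(t,x)=\sum_i\tilde f_i(t)\,\ell_i(x).$$

The weights in $\bar p$ form a probability distribution on the maturities within $3h$ of $t$. By Lemma 3.2(b), its mean is $\sum_ih_iF_i(g(t))=g(t)$. Hence (3) gives
$$\bar p=(1+O(\rho^2))\,p.\tag{4}$$
Integrating (3) over the cells and using Lemma 3.2, we also obtain
$$\bar a=g'(t)\Big[a+\big(g(t)-t-e(g(t))\big)\partial_ta+O(\rho^2)a\Big].$$
Here $0\le e(g(t))\le3h\chi(t)$. Since $\chi$ vanishes below $3/4$, the one-sided bound in (A3) yields $-e(g(t))\partial_ta\le4Kh\chi a$. Therefore
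$$\bar a\le\big(1-4Kh\chi+20Kh^2\big)\big(1+4Kh\chi+C\rho^2\big)a\le(1+C\rho^2)\,a.\tag{5}$$

*Step 3: the clock.* We run through the $i$th cell very quickly at about time $\sigma_i$. For $i\ge2$, let $o_i$ be a finite density of the occupation measure $\int_{t_{i-1}}^{t_i}\mathbb P(S_r\in\cdot)\,dr$, and put
$$v_i=\min\{1,\ p(t_i,\cdot)/o_i\}>0 .$$
Put $v_1=1$. For $0<\kappa\le h/(10n)$, define $\alpha(0)=0$ and
$$\alpha(r)=(1-n\kappa)\sigma_i+(i-1)\kappa+\kappa\int_{t_{i-1}}^rv_i(S_u)\,du,\qquad r\in(t_{i-1},t_i].$$

The process $\alpha$ is left-continuous and strictly increasing, with $\alpha(1)\le1$. It is adapted once $W$ is added to the initial $\sigma$-field. Moreover, $\alpha(r)$ is within $3h$ of every point of the cell containing $r$.

Thus $\theta(t)=\sup\{r:\alpha(r)\le t\}$ is a clock consisting of stopping times, with $\|\theta-\mathrm{id}\|\le3h$. We have $\theta(t)\ge r$ if and only if $\alpha(r)\le t$. By optional sampling, $Z=S\circ\theta$ is a martingale.

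*Step 4: closeness.* In this step $o(1)$ tends to zero as $\kappa\downarrow0$, uniformly in $t$ and $x$, for fixed $\mathcal T$.

Let $t>8h$. Given $S$, the probability of $\{\theta(t)=t_i\}$ is $\mathbb P(\sigma_i\le t<\sigma_{i+1})+o(1)$. Since $\sigma_i$ has a bounded density, a change of variables gives, for Borel sets $A$ and $i\geq 2$,
$$\mathbb P\big(t_{i-1}<\theta(t)<t_i,\ Z_t\in A\big)\le\frac{\kappa\sup\tilde f_i}{1-n\kappa}\int_Av_i\,o_i\,dx\le o(1)\,\mu_{t_i}(A).$$
In both cases only indices with $|t_i-t|\le3h$ occur. By (3) and (4), $\nu_t$ therefore has density $(1+O(\rho^2)+o(1))\,p(t,\cdot)$ on $\{\eta_t<1\}$.

Next fix $x$, and let $L$ be the increasing process in the Doob–Meyer decomposition of $|S-x|$. Then $\mathbb E(L_{t_i}-L_{t_{i-1}})=\ell_i(x)$, and
$$U^Z_t(x)-U^Z_s(x)=\mathbb E\int1_{\{s<\alpha(r)\le t\}}\,dL_r .$$
For $r\in(t_{i-1},t_i]$, the conditional density of $\alpha(r)$ given $S$ is at most $\tilde f_i+o(1)$. It vanishes at $u$ unless the $i$th cell lies within $3h$ of $u$. If $\eta_s(x)<1$, then $\eta_u(x)<1$ for all $u\ge s$, and (5) gives
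$$U^Z_t(x)-U^Z_s(x)\le\int_s^t\Big(1+\frac{Ch^2R_u(x)^2}{u^2}+o(1)\Big)a(u,x)\,du.$$

Choose $\kappa$ so that the $o(1)$ terms are at most $h^2$, and fix $M$ so that $M^2$ exceeds the resulting constants. The relative errors are then at most $M^2\rho^2=\eta$. Since $(1-\eta)(1+\eta)\le1$, conditions (C1) and (C2) follow.

Finally, if $t\ge\delta$, then $\theta(t)$ is bounded by a maturity that is at most $t+4h\le2t$. Jensen's inequality and (A2) give (C3). ∎

### 3.2 Absorbing the remaining error

**Proposition 3.4.** *If $Z$ is $\delta$-close to a regular surface, then it can be coupled to some $Y\in\mathcal M_\infty$ so that, for all $t\in(0,1]$ and $\varepsilon>0$,*
$$\mathbb P(Y_s\ne Z_s\text{ for some }s\ge t)\le \frac{C\delta^2}{t^2},\qquad\mathbb P(Y\not\sim_\varepsilon Z)\le \frac{C\delta^2}{\varepsilon^{4/\gamma}(1+\varepsilon)^{2}}.\tag{6}$$

*Proof.* *Step 1: the active paths.* Write $Z_t=B_{\tau_t}$ as in (F3), with filtration $(\mathcal G_r)$. Up to time $\tau_1$ the process $B$ stays in $J$, being the conditional expectation of $Z_1$. Add to $\mathcal G_0$ a uniform variable $\xi$ independent of $(B,\tau)$.

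Let $u_k=2^{k-\bar k}$ for $0\le k\le\bar k$, where $\bar k$ is chosen so that $\delta\le u_0<2\delta$. For $k\ge1$ and $t$ in the *block* $[u_{k-1},u_k]$, put
$$\zeta_k=\inf\{r\in[\tau_{u_{k-1}},\tau_1]:\eta_{u_{k-1}}(B_r)\ge\xi\},\qquad A^k_t=\{\tau_t<\zeta_k\},\qquad\hat Z_t=B_{\tau_t\wedge\zeta_k},$$
with $\inf\emptyset=\infty$. We call a path *active* on $A^k_t$. Let $G_k=A^k_{u_k}$ and $G_0=\emptyset$.

On $A^k_t$ we have $\eta_t(Z_t)<\xi$. Hence, by (C1),
$$\mathrm{Law}(Z_t;A^k_t)\le(1-\eta_t)^+\nu_t\le\mu_t.\tag{7}$$
On $\{\xi\le\eta_{u_{k-1}}(x)\}$, the process $B$ accumulates no local time at $x$ between $\tau_{u_{k-1}}$ and $\zeta_k\wedge\tau_1$. Tanaka's formula, the independence of $\xi$ and (C2) therefore give, for $s<t$ in the block and $x\in J$,
$$\mathbb E|\hat Z_t-x|-\mathbb E|\hat Z_s-x|\le\big(1-\eta_{u_{k-1}}(x)\big)^+\big(U^Z_t(x)-U^Z_s(x)\big)\le U_t(x)-U_s(x).\tag{8}$$
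For $x\notin J$ the first and last members of (8) are both zero.

Let $\psi_k^*$ and $\eta_k^*$ be the suprema of $\psi(B_r)$ and $\eta_{u_{k-1}}(B_r)$ over $r\le\tau_{u_k}$. By Doob's inequality and (C3), for every $j$,
$$\|\psi^*_k\|_{L^j}\le C_ju_k^\gamma,\qquad\|\eta_k^*\|_{L^2}\le C\delta^2u_k^{-2},\qquad\mathbb P(G_k^c\mid B,\tau)\le\eta_k^*.\tag{9}$$

*Step 2: construction on a finite set of dates.* Fix $N\ge\bar k$. We construct $Y$ on $\mathbb D_N$ in stages, using fresh independent randomness for every draw. After stage $k$, the process $Y$ will be defined up to $u_k$ and will have the following properties:

- it is a martingale with marginals $\mu_t$;
- it is measurable with respect to $\mathcal G_{\tau_{u_k}}$ and the draws made so far;
- $Y_{u_k}=Z_{u_k}$ on $G_k$.

At stage $0$ we take any such martingale, independent of everything else. Stage $k\ge1$ has two parts. Write $u=u_{k-1}$.

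*(i) Rematching.* Define $y=Z_u$ on $A^k_u$. On the complement, draw $y$ from the normalisation of $\mu_u-\mathrm{Law}(Z_u;A_u^k)$, which is non-negative by (7). Then $y\sim\mu_u$, and $y=Y_u$ on $E=G_{k-1}\cap A^k_u$. Consequently
$$\mathrm{Law}(y;E^c)=\mathrm{Law}(Y_u;E^c).$$
On $E^c$, replace the whole past of $Y$ by a sample from its conditional law given $E^c$ and $Y_u=y$. This changes neither $Y$ on $E$ nor $\mathrm{Law}(Y;E^c)$. In particular, the law of $Y$ is preserved, and now $Y_u=Z_u$ on $A^k_u$.

*(ii) Transitions.* Let $s<t$ be consecutive dates of the block, and suppose that $Y_s\sim\mu_s$ and that $Y_s=Z_s$ on $A^k_s$. Put
$$Y'=Y_s+\hat Z_t-\hat Z_s .$$
This equals $\hat Z_t$ on $A^k_s$ and $Y_s$ elsewhere. By (8), the potential of $Y'$ is at most $U_t$.

Subtract the common part $\mathrm{Law}(Y';A^k_t)=\mathrm{Law}(Z_t;A^k_t)$ from both laws. By (7) and (F1), a martingale kernel takes $\mathrm{Law}(Y';(A^k_t)^c)$ to $\mu_t-\mathrm{Law}(Z_t;A^k_t)$. Define $Y_t$ by applying this kernel to $Y'$ off $A^k_t$, and set $Y_t=Z_t$ on $A^k_t$.

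Then $Y_t\sim\mu_t$. Within the block, $Y$ is a martingale for the filtration generated by $\mathcal G_{\tau_t}$ and the draws. This filtration contains the past of $Y$, so the induction is complete.

On $G_k\cap\dots\cap G_{\bar k}$, no later rematching affects the path, and so $Y=Z$ at all dates from $u_{k-1}$ on. By (9), the complement of this event has probability at most
$$\sum_{l\ge k}C\delta^2u_l^{-2}\le C\delta^2u_k^{-2}.$$
This proves the first estimate in (6) on $\mathbb D_N$ for $t\ge u_0$. For $t<u_0$ it is trivial.

*Step 3: the second estimate.* Fix $\varepsilon>0$ and an integer $j\ge1+2/\gamma$. Let $\varphi(x)=|x-x_0|^{2j}$, so that $\varphi\le\psi^j$.

At any point of the construction, let $\mathcal B$ be the event that $Y\not\sim_\varepsilon Z$ on the dates treated so far. Let $H(Y)$ and $H(Z)$ be the events that the respective process has been outside $[x_0-\varepsilon,x_0+\varepsilon]$ at one of these dates. Then
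$$\mathcal B\subset H(Y)\cup H(Z),\qquad H(Y)\subset\mathcal B\cup H(Z).\tag{10}$$
Let $b_k=\mathbb P(H(Z)\cap G_k^c)$, with $H(Z)$ taken at time $u_k$.

Rematching does nothing on $E$, and it preserves $\mathbb P(H(Y)\cap E^c)$. Apply the first inclusion in (10) after rematching and the second before it. It follows that $\mathbb P(\mathcal B)$ increases by at most
$$2\,\mathbb P(H(Z)\cap E^c)\le2(b_{k-1}+b_k).$$

If $\mathcal B$ first occurs during the transitions of stage $k$, then $G_k$ fails. In that case either $H(Z)$ occurs, which accounts for probability at most $b_k$, or $|Y_s-x_0|>\varepsilon$ at some date $s$ of the block at which the path is inactive. Let $c_k$ be the probability of the latter event.

The process $\varphi(Y_s)1_{(A^k_s)^c}$ is a submartingale within the block. By Doob's inequality, and because $Y_{u_k}=Z_{u_k}$ on $G_k$,
$$\varepsilon^{2j}c_k\le\mathbb E[\varphi(Y_{u_k});G_k^c]=\int\varphi\,d(\mu_{u_k}-\nu_{u_k})+\mathbb E[\varphi(Z_{u_k});G_k^c].$$
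By (C1), (A2) and (9), the right-hand side is at most
$$\int\psi^j\eta_{u_k}\,d\mu_{u_k}+\mathbb E\big[(\psi_k^*)^j\eta^*_k\big]\le C\delta^2u_k^{\gamma j-2}.$$
Similarly $\varepsilon^{2j}b_k\le\mathbb E[(\psi_k^*)^j\eta_k^*]$. Both $b_k$ and $c_k$ are also at most $\mathbb P(G_k^c)$. Hence, for $k\ge1$,
$$b_k+c_k\le C\delta^2u_k^{-2}\min\{1,\ u_k^{\gamma j}\varepsilon^{-2j}\}.$$
Since $u_0<2\delta$, Doob's inequality gives the same bound, with $k=0$, for $b_0$ and for $\mathbb P(\mathcal B)$ at stage $0$.

As $\gamma j>2$, the sum of these bounds over $k$ is at most $C\delta^2\varepsilon^{-4/\gamma}$ for $\varepsilon\le1$, and at most $C\delta^2\varepsilon^{-2j}$ for $\varepsilon\ge1$. This proves the second estimate in (6) on $\mathbb D_N$.

*Step 4: passage to the limit.* None of the constants depends on $N$. Take a subsequential limit of the joint laws of $(Y,Z)$ on $\mathbb D$. By (F4), the first component extends to some $Y\in\mathcal M_\infty$.

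When restricted to finitely many dates, the two events in (6) are open. The bounds therefore pass to the limit, and then to all of $\mathbb D$ by taking increasing unions. By right-continuity, the events are unchanged when $\mathbb D$ is replaced by $[0,1]$. ∎

*Proof of Theorem 3.1.* For $h\le h_0$, apply Propositions 3.3 and 3.4 and glue the two couplings along $Z$.

For $h>h_0$, take $\theta=\mathrm{id}$ and any $Y\in\mathcal M_\infty$. Then (1) is trivial for large $C$. Estimate (2) follows from Doob's inequality, since both terminal values have law $\mu_1$, which has all moments. ∎

## 4 Convergence rates for robust prices

**Theorem 4.1.** *Let the surface be regular with exponent $\gamma$, and let $\mathcal T$ be any set of maturities of mesh $h$.*

(i) *If $\Phi$ is of barrier type, then $V_{\mathcal T}(\Phi)-V_\infty(\Phi)\le Ch^2$.*

(ii) *If $\Phi$ is of Asian type, then $V_{\mathcal T}(\Phi)-V_\infty(\Phi)\le Ch$.*

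(iii) *If $\Phi$ is of lookback type, the difference is at most $Ch^{\gamma/2}$ for $\gamma<4$ and at most $Ch^2$ for $\gamma>4$. If $\gamma=1$ and $t_i=(i/n)^5$, it is at most $Cn^{-2}$.*

We need two lemmas. The first is proved in the Appendix.

**Lemma 4.2.** *For a regular surface, every $S\in\mathcal M_{\mathcal T}$ is a limit, uniformly in probability, of diffuse elements of $\mathcal M_{\mathcal T}$.*

**Lemma 4.3.** *Let $S$ be a square-integrable martingale, and let $\theta(t)\in[0,1]$ be a non-decreasing family of stopping times with $|\theta(t)-t|\le d$. For bounded $w$,*
$$\mathbb E\Big(\int_0^1w(t)\,(S_{\theta(t)}-S_t)\,dt\Big)^2\le8d^2\|w\|^2\,\mathrm{Var}(S_1).$$

*Proof.* Extend $S$ to be constant outside $[0,1]$. The variable $\Delta_t=S_{\theta(t)}-S_t$ is known at time $t+d$ and has conditional mean zero at time $t-d$. Thus $\mathbb E\Delta_s\Delta_t=0$ for $|t-s|>2d$, and the left-hand side is at most $4d\|w\|^2\int_0^1\mathbb E\Delta_t^2\,dt$. Finally $\mathbb E\Delta_t^2\le\mathbb ES_{t+d}^2-\mathbb ES_{t-d}^2$, which integrates to at most $2d\,\mathrm{Var}(S_1)$. ∎

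*Proof of Theorem 4.1.* By Lemma 4.2 it suffices to bound $\mathbb E\Phi(S)$ for diffuse $S$. In case (i) this follows from Fatou's lemma. In the other cases $\Phi$ is Lipschitz for $\|\cdot\|$, and $\|S\|$ is bounded in $L^2$ over $\mathcal M_{\mathcal T}$. Take $\theta$ and $Y$ from Theorem 3.1, and let $Z=S\circ\theta$.

(i) We have $\Phi(S)=\Phi(Z)$. By (2), and by (1) with $t=1$, we have $\Phi(Z)=\Phi(Y)$ outside an event of probability $O(h^2)$.

(ii) We have $Z_1=S_1$, so Lemma 4.3 gives $\mathbb E|\Phi(S)-\Phi(Z)|\le Ch$. By (A2) and optional sampling, $\|Y_t-Z_t\|_{L^2}\le C(t+h)^{\gamma/2}$. The Cauchy–Schwarz inequality and (1) yield
$$\mathbb E|Y_t-Z_t|\le C(t+h)^{\gamma/2}\min\{1,h/t\}.$$
The right-hand side is $O(h)$ at $t=1$, and so is its integral over $[0,1]$.

(iii) By (2),
$$\mathbb E\|Y-Z\|\le2\int_0^\infty\min\{1,\ Ch^2\varepsilon^{-4/\gamma}(1+\varepsilon)^{-2}\}\,d\varepsilon,$$
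which has the stated order.

For the last claim, consider the surface $t\mapsto\mu_{t^5}$. Its functions $p$ and $a$ are $p(t^5,x)$ and $5t^4a(t^5,x)$, so it is regular with exponent $5$. By clock invariance, the reparametrisation changes neither price, and it turns the maturities into $i/n$. ∎

The theorem also covers the discrete-time problem formulated in [8], before that problem is restricted to a spatial grid.

**Corollary 4.4.** *Let the surface be regular, let $f$ be Lipschitz, and let $n$ divide $T$. Let $V_{T,n}$ be the supremum of*
$$\mathbb Ef\Big(S_T,\frac1{T+1}\sum_{k=0}^TS_k\Big)$$
*over martingales $(S_k)_{k=0}^T$ with $S_k\sim\mu_{k/T}$ whenever $T/n$ divides $k$. Then, for $\Phi(\omega)=f(\omega_1,\int_0^1\omega_t\,dt)$,*
$$-C/T\le V_{T,n}-V_\infty(\Phi)\le C/n.$$

*Proof.* The piecewise constant extension of a feasible martingale belongs to $\mathcal M_{\mathcal T}$ for $t_i=i/n$. Conversely, sampling an element of $\mathcal M_\infty$ gives a feasible martingale. By Lemma 4.3 with $\theta(t)=\lfloor Tt\rfloor/T$, both operations change the expected payoff by $O(1/T)$. Now apply Theorem 4.1(ii). ∎

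## 5 Sharpness of the rates

### 5.1 The robust price of an Asian option

Stebegg [22] and the experiments in [8] show that moving mass early can raise the value of claims on averages. The gain is of first order on every regular surface.

**Proposition 5.1.** *For a regular surface and $\Phi(\omega)=(\int_0^1\omega_t\,dt-x_0)^+$,*
$$\liminf_{n\to\infty}\ n\,\big(V_n(\Phi)-V_\infty(\Phi)\big)\ge\tfrac12V_\infty(\Phi)>0.$$

*Proof.* By Lemma 4.3, dyadic Riemann sums approximate the average in $L^2$, uniformly over $\mathcal M_\infty$. Hence (F4) provides a maximiser $Y\in\mathcal M_\infty$. Its average $A$ has mean $x_0$ and variance $\iint\mathrm{Var}(\mu_{s\wedge t})\,ds\,dt>0$, so $V_\infty>0$.

Let $P_t=\mathbb P(A>x_0\mid Y_s,\ s\le t)$ and $\Gamma(t)=\mathbb E[(Y_t-x_0)1_{\{A>x_0\}}]$. Then $\Gamma(0)=0$, $\int_0^1\Gamma=V_\infty$, and
$$\Gamma(t)-\Gamma(s)=\mathbb E[(Y_t-Y_s)(P_t-P_s)].$$
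The function $\mathrm{Var}(\mu_t)=\int_0^t\int_Ja\,dx\,ds$ is absolutely continuous, and $P$ is a bounded martingale. The Cauchy–Schwarz inequality, applied over disjoint intervals, shows that $\Gamma$ is absolutely continuous.

Choose $u$ with $\Gamma(u)\ge V_\infty$, and let $u_n=\lfloor nu\rfloor/n$. In each cell below $u_n$, run through the corresponding piece of $Y$ in a short initial time $\kappa$ and then wait. This preserves the marginals at the dates $i/n$.

If $A'$ is the new average, the new payoff is at least $(A'-x_0)1_{\{A>x_0\}}$. Letting $\kappa\downarrow0$ gives
$$V_n-V_\infty\ge\int_0^{u_n}\big(\Gamma(\lceil nt\rceil/n)-\Gamma(t)\big)\,dt=\frac1n\int_0^{u_n}(ns-\lfloor ns\rfloor)\,\Gamma'(s)\,ds.$$
The last integral converges to $\Gamma(u)/2$. ∎

### 5.2 The robust price of a gap option

Let $x_0=0$. We say that $\omega$ has a *gap* at $t$ if $\omega_{t-}>-2$ and $\omega_t<-4$. Let $\Phi_{\rm gap}$ pay one if the path has a gap, and zero otherwise. This payoff is of barrier type, with $\varepsilon=1$.

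**Proposition 5.2.** *For the Bachelier surface there is $c_0>0$ such that, for every $n$ and every choice of maturities $t_1,\dots,t_n$,*
$$V_{\mathcal T}(\Phi_{\rm gap})-V_\infty(\Phi_{\rm gap})\ge c_0\,n^{-2}.$$

*Proof.* For $c\in[-5,-4]$ and $z\in(c,0]$, put
$$\phi_t(z)=\frac{p(t,z)}{2(z-c)},\qquad z_\pm(t)=\frac{c\pm\sqrt{c^2-4t}}2 .$$
The function $\phi_t$ decreases up to $z_-(t)$, increases up to $z_+(t)$, and then decreases. Moreover, $z_-$ is increasing, $z_-\le c/2\le z_+$, and
$$\phi_t(c/2)=2e^{-c^2/(8t)}\phi_t(0)<\phi_t(0).$$
For $t$ in the $i$th cell, it follows that $\phi_t$ decreases up to $z_-(t_{i-1})$ and is at least $\phi_t(z_-(t_i))$ on $[z_-(t_i),0]$. Hence
$$\lambda_i(c)=\min_{c<z\le0}\int_{t_{i-1}}^{t_i}\phi_t(z)\,dt$$
is attained at some $z_i\in[z_-(t_{i-1}),z_-(t_i)]$. In particular, $z_1\le\dots\le z_n\le-2$. Testing with $z=c/2$ gives $2\lambda_i\le p(1,2)/2<0.03$.

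*An upper bound for $V_\infty$.* For all $x,y,z$,
$$|y-z|-|x-z|-\mathrm{sgn}(x-z)(y-x)\ge2(z-y)^+1_{\{x>z\}}.$$
Sum this inequality along finer and finer partitions, take expectations, and use Fatou's lemma. For any surface and any $Y\in\mathcal M_\infty$ we get
$$\mathbb P\big(Y\text{ has a gap in }(s,t]\big)\le\frac{U_t(z)-U_s(z)}{2(z+4)},\qquad-4<z\le-2.\tag{11}$$
Take $c=-4$. Apply (11) with $z=z_-(t)$ on each interval $(s,t]$ of a partition, and let the mesh vanish. The integrands are bounded by $\sup_t\phi_t(-2)$, so dominated convergence gives
$$V_\infty\le\int_0^1\phi_t(z_-(t))\,dt.\tag{12}$$

*A lower bound for $V_{\mathcal T}$.* Take $c<-4$. We build a martingale that moves twice in each cell.

At time $m_i$, select a constant fraction of the paths lying in $[-1,1]$, of total mass $2\lambda_i$. This is possible because $\mu_t([-1,1])>0.6$ for all $t$. Send the selected paths to $\pm c$ by a martingale step. By symmetry, mass $\lambda_i$ lands at $c$, and these paths have a gap.

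This step raises the potential at $z$ by at most $2\lambda_i(|c|-|z|)^+$, with equality for $|z|\ge1$. By the definition of $\lambda_i$ and symmetry, the new potential is at most $U_{t_i}$, with equality at $z_i$. At time $t_i$, apply a martingale kernel leading to $\mu_{t_i}$.

By (F2) and the monotonicity of the $z_i$, a path that has landed at $c$ remains at or below $z_l$ during every cell $l\ge i$. It is therefore never selected again. Thus $V_{\mathcal T}\ge\sum_i\lambda_i(c)$, and by continuity in $c$ this also holds for $c=-4$.

*Comparison.* With $c=-4$, we obtain from (12) that
$$V_{\mathcal T}-V_\infty\ge\sum_i\int_{t_{i-1}}^{t_i}\big(\phi_t(z_i)-\phi_t(z_-(t))\big)\,dt,$$
where every integrand is non-negative. The minimum of $\phi_t$ at $z_-(t)$ is non-degenerate, and $\phi_t$ blows up at $c$. By compactness there is $c_1>0$ with
$$\phi_t(z)-\phi_t(z_-(t))\ge c_1(z-z_-(t))^2\qquad\text{for }t\in[\tfrac12,1],\ z\in(c,z_-(1)].$$

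Let $l_i$ be the length of the part of the $i$th cell in $[1/2,1]$. Since $z_-'\ge1/4$, the $i$th integral is at least $c_1l_i^3/192$. Finally, $\sum_il_i^3\ge1/(8n^2)$ by convexity. ∎

### 5.3 Surfaces without regularity

Continuity of the surface does not suffice for any rate. The example uses the tangent construction of Chacon and Walsh [5].

**Proposition 5.3.** *For every sequence $\epsilon_n\to0$ there is a surface with $V_\infty(\Phi_{\rm gap})=0$ and $V_n(\Phi_{\rm gap})\ge\epsilon_n$ for infinitely many $n$.*

*Proof.* Let $U_t$ be the Bachelier potentials and take $c=-4$. For $j\ge1$ let $I_j=[2^{-j},2^{1-j}]$ and $d_j=\int_{I_j}\phi_t(z_-(t))\,dt>0$. Choose a power of two $n_j\ge2^j$ such that $\epsilon_{n_j}\le d_j$ and
$$U_s(-4)+U_s(-2)>2U_t(-3)\qquad\text{for }s,t\in I_j,\ |t-s|\le1/n_j.\tag{13}$$
This is possible by strict convexity and uniform continuity.

Divide $I_j$ into intervals $[s,t]$ of length $1/n_j$. On each of them, enumerate the tangents $L_1,L_2,\dots$ of $U_t$ at rational points. The potentials
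$$U^{(k)}=\max\{U_s,L_1,\dots,L_k\}$$
increase to $U_t$. Assign them to times $s=r_0<r_1<\dots\uparrow t$ and interpolate linearly in time. This defines a surface.

By (13), no $U^{(k)}$ is affine on $[-4,-2]$. Hence $U^{(k)}=U^{(k-1)}$ at some point of $(-4,-2)$, and (11) excludes gaps in $(r_{k-1},r_k]$. Applying (11) on $(r_k,t]$ and letting $k\to\infty$ excludes a gap at $t$. So $V_\infty=0$.

On the other hand, the marginals at the dates $i/n_j$ in $I_j$ are Gaussian. Use the construction of Proposition 5.2 on these cells and arbitrary martingale kernels elsewhere. This gives $V_{n_j}\ge d_j\ge\epsilon_{n_j}$. ∎

## 6 Summary and future work

On a regular surface, a model calibrated at finitely many maturities is, up to a small change of clock, close to a fully calibrated model. The missing maturities constrain mainly when the price moves, and constrain how it moves only to second order. This accounts for the rate $n^{-1}$ for Asian options and the rate $n^{-2}$ for barrier options.

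We have considered one asset, assumed that all strikes are quoted, and allowed the models to jump. We have not analysed the spatial grid or the entropic penalty used in [8], and a complete error bound for that method would have to include both. An extension to several assets would need a substitute for the local time argument behind (8).

## References

1. J. Backhoff-Veraguas and G. Pammer, *Stability of martingale optimal transport and weak optimal transport*, Ann. Appl. Probab. 32 (2022).
2. M. Beiglböck, P. Henry-Labordère and F. Penkner, *Model-independent bounds for option prices: a mass transport approach*, Finance Stoch. 17 (2013).
3. M. Beiglböck, M. Huesmann and F. Stebegg, *Root to Kellerer*, Séminaire de Probabilités XLVIII (2016).
4. D. Breeden and R. Litzenberger, *Prices of state-contingent claims implicit in option prices*, J. Business 51 (1978).
5. R. Chacon and J. Walsh, *One-dimensional potential embedding*, Séminaire de Probabilités X (1976).
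6. A. Cox and A. Grass, *Robust option pricing with volatility term structure: an empirical study for variance options*, arXiv:2312.09201.
7. A. Cox and S. Källblad, *Model-independent bounds for Asian options: a dynamic programming approach*, SIAM J. Control Optim. 55 (2017).
8. L. Engström, S. Källblad and J. Karlsson, *Computation of robust option prices via structured multi-marginal martingale optimal transport*, arXiv:2406.09959.
9. A. Galichon, P. Henry-Labordère and N. Touzi, *A stochastic control approach to no-arbitrage bounds given marginals, with an application to lookback options*, Ann. Appl. Probab. 24 (2014).
10. J. Gatheral and A. Jacquier, *Arbitrage-free SVI volatility surfaces*, Quant. Finance 14 (2014).
11. S. S. Gautam B, *Multi-period martingale optimal transport: classical theory, neural acceleration, and financial applications*, arXiv:2601.05290.
12. G. Guo, *A stability result on optimal Skorokhod embedding*, arXiv:1701.08204.
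13. G. Guo and J. Obłój, *Computational methods for martingale optimal transport problems*, Ann. Appl. Probab. 29 (2019).
14. G. Guo, X. Tan and N. Touzi, *Tightness and duality of martingale transport on the Skorokhod space*, Stochastic Process. Appl. 127 (2017); arXiv:1507.01125.
15. P. Henry-Labordère, X. Tan and N. Touzi, *An explicit martingale version of the one-dimensional Brenier's theorem with full marginals constraint*, Stochastic Process. Appl. 126 (2016).
16. F. Hirsch, C. Profeta, B. Roynette and M. Yor, *Peacocks and Associated Martingales, with Explicit Constructions*, Springer, 2011.
17. D. Hobson, *Robust hedging of the lookback option*, Finance Stoch. 2 (1998).
18. S. Källblad, X. Tan and N. Touzi, *Optimal Skorokhod embedding given full marginals and Azéma–Yor peacocks*, Ann. Appl. Probab. 27 (2017).
19. H. Kellerer, *Markov-Komposition und eine Anwendung auf Martingale*, Math. Ann. 198 (1972).
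20. F. Mattesini and J. Wiesel, *On the continuity of martingale optimal transport in higher dimensions*, arXiv:2611.16429.
21. I. Monroe, *On embedding right continuous martingales in Brownian motion*, Ann. Math. Statist. 43 (1972).
22. F. Stebegg, *Model-independent pricing of Asian options via optimal martingale transport*, arXiv:1412.1429.
23. V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist. 36 (1965).
24. J. Wiesel, *Continuity of the martingale optimal transport problem on the real line*, Ann. Appl. Probab. 33 (2023).

## Appendix: Additional proofs

*Proof of Lemma 3.2.* Reflect the partition in $0$ and in $1$ to obtain a partition of $[-1,2]$. On each of its cells put $\beta(y)=(y-t_{i-1})(t_i-y)$. The function $\beta$ is continuous, and $0\le\beta\le h^2/4$.

For $t\in[0,1]$, consider the equation
$$\frac{r^2}3+\frac1{2r}\int_{t-r}^{t+r}\beta(y)\,dy=h^2.\tag{14}$$
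The left-hand side is below $h^2$ at $r=3h/2$ and above $h^2$ at $r=\sqrt3h$. Between these values, its $r$-derivative is at least $2r/3-h^2/(4r)\ge5h/6$, and its $t$-derivative is at most $h/12$ in modulus. Thus (14) defines a $C^1$ function $r(t)\in(3h/2,\sqrt3h)$ with $|r'|\le1/10$.

Let $X_t=t+r(t)\Xi$, where $\Xi$ is uniform on $[-1,1]$. Then $X_t$ increases with $t$. For each cell of the extended partition put
$$k_i(y)=\min\{1,(y-t_{i-1})^+/h_i\},\qquad F^0_i(t)=\mathbb E\,k_i(X_t).$$
The functions $F_i^0$ are $C^1$ and non-decreasing. Summing over the extended partition, we have for $y\in[-1,2]$
$$\sum_ih_ik_i(y)=y+1,\qquad\sum_i2h_im_ik_i(y)=y^2+\beta(y)-1.$$
By (14), the expectations of these sums at $y=X_t$ are $t+1$ and $t^2+h^2-1$. Differentiating in $t$ gives
$$\sum_ih_i(F_i^0)'(t)=1,\qquad\sum_ih_im_i(F^0_i)'(t)=t.\tag{15}$$

For $1\le i\le n$, let $i'$ and $i''$ index the mirror images of the $i$th cell in $0$ and $1$. Define
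$$F_i=F_i^0+F^0_{i'}+F^0_{i''}-1,\qquad f_i=F_i'.$$
Then $F_i(t)$ is the average, over $s$ in the $i$th cell, of
$$\Pi_t(s)=\mathbb P(X_t>s)+\mathbb P(X_t>-s)+\mathbb P(X_t>2-s)-1.$$
By the symmetry of $\Xi$, we have $\Pi_0=0$ and $\Pi_1=1$ on $[0,1]$. Hence each $f_i$ is a continuous probability density. Furthermore, for almost every $s\in[0,1]$,
$$2r(t)\,\Pi_t'(s)=-1_{\{|s-t|<r(t)\}}+1_{\{s+t<r(t)\}}+1_{\{2-s-t<r(t)\}}\le0,$$
because the last two conditions exclude each other and each implies the first. This gives $F_1\ge\dots\ge F_n$.

If $f_i(t)>0$, then $[t-r(t),t+r(t)]$ meets the $i$th cell or one of its mirror images, and hence meets the cell itself. Since $1+\sqrt3<2.8$, this proves (a). Property (b) follows from (15).

For $t\ge3h$ the mirror images in $0$ do not contribute to (15), and for $t\le1-3h$ neither do those in $1$. The latter have midpoints $2-m_i\ge m_i$. Thus $e=0$ on $[3h,1-3h]$ and $e\ge0$ on $[1-3h,1]$. The bound $e\le3h$ follows from (a) and (b). ∎

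*Proof of Lemma 4.2.* We modify one cell $i\ge2$ at a time. Let $S^\circ$ agree with $S$ up to $t_{i-1}$ and be a conditionally independent copy afterwards. Independently, let $\xi$ be uniform on $[0,\epsilon]$, where $\epsilon<1$, and toss a coin that shows heads with probability $\xi$. Define
$$S'_t=\begin{cases}S_t,&t\le t_{i-1},\\(1-\xi)S_t+\xi S_{t_{i-1}},&t_{i-1}<t<t_i,\\S_t\text{ on tails and }S_t^\circ\text{ on heads},&t\ge t_i.\end{cases}$$
This is a martingale in the filtration that reveals $S$ as it evolves, $\xi$ at time $0$, and the coin and $S^\circ$ from time $t_i$ on.

Outside the open cell, the marginals are unchanged. Inside it, $S'_t$ has a conditional density given $S$ on $\{S_t\ne S_{t_{i-1}}\}$. On the complement it equals $S_{t_{i-1}}$, which has a density by (A1). Finally, $\|S'-S\|\to0$ in probability as $\epsilon\downarrow0$. Repeating the construction for $i=2,\dots,n$ proves the lemma. ∎

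*Verification of Example 2.2.* Put
$$\mathfrak n=(2\pi)^{-1/2}\exp\Big(-\frac{k^2}{2w}-\frac k2-\frac w8\Big).$$
Differentiating the Black–Scholes formula (see [10]) gives
$$p=\frac{g_w\,\mathfrak n}{x\sqrt w},\qquad a=\frac{x\,\mathfrak n\,\partial_tw}{\sqrt w}.$$

By assumption, $w$ is comparable to $t$, and $\mathcal D\log w$ is positive and bounded. The identity
$$\mathcal D^2\log w=(\mathcal D\log w)\,(1+\mathcal D\log\partial_tw-\mathcal D\log w)$$
shows that $\mathcal D^2\log w$ is bounded as well. Hence every term of $\log p$ and $\log a$, apart from $-k^2/(2w)$, has bounded first and second $\mathcal D$-derivatives.

For the remaining term, the first $\mathcal D$-derivative is $\frac{k^2}{2w}\mathcal D\log w\ge0$, and both derivatives are $O(k^2/t)$. Thus (A3) holds with $\gamma=1$ and the convex function
$$\psi(x)=(x-1)^2+x+x^{-1}-2\ \ge\ (x-1)^2+k^2.$$

Since $w\le Ct$, the law $\mu_t$ is dominated in convex order by the lognormal law with mean one and log-variance $Ct$. The integral of the convex function $\psi^j$ under that law is $O(t^j)$, which gives (A2). ∎
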